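# The Learnability of Group Languages with Small Nondeterministic Automata on Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deterministic and complete symbolic automaton (s-FA), the complement of a union of guards leaving a state can be written as the union of the remaining guards, provided guards with the same target are kept together. When the guards are themselves automata, a learner therefore faces languages that have small nondeterministic automata (NFAs) on both sides. Such languages can have exponentially many residuals and superpolynomial Hankel rank. We show that they can nevertheless be learned exactly, without equivalence queries or examples, whenever they are group languages. Given a bound $n$ on the NFA sizes of the language and its complement, our randomized algorithm runs in time polynomial in $n$ and the alphabet size. With high probability it outputs a sequential circuit that is correct on every string. Its membership queries are written as straight-line programs. Ordinary queries suffice if the time may also depend polynomially on a given bound on the diameter of the group, or on a given length up to which correctness is required. It follows that an s-FA with $|Q|$ states whose guards are cosets of polynomially bounded index, in a finite group with efficient arithmetic and normal forms, is learnable in polynomial time with at most $|Q|$ equivalence queries. Guards with a common target may overlap, and the learned guards are circuits.

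## 1 Introduction

Angluin's algorithm $L^*$ identifies a regular language from membership and equivalence queries in time polynomial in the size of its minimal deterministic automaton (DFA) [2]. Multiplicity automata improve this parameter to the rank of the Hankel matrix [7]. One cannot hope to go all the way to the size of an NFA, since NFAs are not learnable under cryptographic assumptions [3].

Symbolic automata lead to a parameter between rank and NFA size. The algorithm $MAT^*$ of Argyros and D'Antoni [4] learns an s-FA by calling a learner for its predicates. While some states are still undistinguished, the predicates it must learn are unions of guards, and its bound depends on the size of these unions. Argyros and D'Antoni conjecture that no efficient learner exists when the unions blow up. They also expect progress to be difficult, because the known efficient algorithms all refine a congruence in the manner of $L^*$.

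The unions in question have a special property: their complements are unions of guards too. If the guards are automata, the predicate and its complement both have small NFAs. If the guards are also pairwise disjoint, the predicate has small rank. The usual definition of determinism, however, allows guards with a common target to overlap, and then the rank can be superpolynomial. This raises the following question:

*Can a language be learned exactly in time polynomial in the NFA sizes of the language and its complement?*

We give a positive answer for *group languages*, which are accepted by DFAs in which every symbol permutes the states. Guards built from parity checks, congruences and conditions on permutations are of this kind. Our algorithm, $GRP^*$, constructs neither the states of a DFA nor a linear basis. It uses the Lovász theta function to find nonlinear dependencies among the columns of the Hankel matrix. These hold only on most rows, so we assemble them into a machine that repairs its own errors after each input symbol.

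**Contributions.** Our results are as follows. In each of them the learner is randomized and is given the size bound $n$.

- Group languages with $n$-state NFAs on both sides are exactly learnable in polynomial time from compressed membership queries alone (Theorem 1).
- With ordinary membership queries, they are exactly learnable on all strings of length at most $\ell$, in time polynomial also in $\ell$ (Theorem 2).
- S-FAs whose guards are group languages (with compressed queries), or cosets of small index in a suitably presented finite group (with ordinary queries), are learnable in polynomial time with at most one equivalence query per state (Theorem 3).
- The class has superpolynomial Hankel rank over every field. Membership queries alone stop being sufficient if either the group assumption or the bound on the complement is dropped (Section 6).

We do not settle the displayed question for arbitrary regular languages. Our hypotheses are circuits, so the results also do not address the version of the conjecture in [4] in which learned guards must be DFAs.

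## 2 Background

### 2.1 Boolean Algebras and Symbolic Automata

An *effective Boolean algebra* consists of a domain $\mathfrak D$ of *characters* and a set of predicates over $\mathfrak D$ that is closed under the Boolean operations and has decidable satisfiability. An *s-FA* has a finite state set $Q$, an initial state, a set of final states, and finitely many transitions $(q,\varphi,q')$, where the predicate $\varphi$ is the *guard*.

As in [4], all s-FAs are *deterministic*: guards that leave the same state for different targets are disjoint. They are also *complete*: the guards leaving each state cover $\mathfrak D$. A *word* is a sequence of characters. We reserve *string* for a sequence of symbols from a finite set $\Sigma$.

### 2.2 Group Languages

NFAs may have several initial states. A language $L\subseteq\Sigma^*$ has *two-sided size at most $n$* if both $L$ and its complement are accepted by NFAs with at most $n$ states.

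A regular language $L$ is a group language exactly when its syntactic monoid is a group $G$. We write $h:\Sigma^*\to G$ for the syntactic morphism, which is onto. We define $F:G\to\{0,1\}$ by $F(h(x))=1$ iff $x\in L$. The learner does not know $G$. It handles an element $g$ through a string that represents it, and obtains $F(g)$ by a membership query.

**Definition 1.** A $0/1$ matrix $H$ is *$n$-covered* if its entries can be colored with $n$ colors so that the following holds. Whenever the entries $(u,v)$ and $(u',v')$ have the same color and the same value $b$, we also have $H(u,v')=H(u',v)=b$.

The transpose of an $n$-covered matrix is $n$-covered.

**Lemma 1.** *Let $L$ be a group language of two-sided size at most $n$. Then:*

1. *the matrix $H(u,v)=F(uv)$ on $G\times G$ is $n$-covered;*
2. *$|G|\le 2^{n^2}$;*
3. *$g^{n!}=1$ for all $g\in G$.*

*Proof.* Fix a representative string for each group element. The concatenation of the representatives of $u$ and $v$ is accepted by one of the two NFAs. Color $(u,v)$ by the state that some accepting run occupies between the two parts. Two runs of the same NFA that meet in this state can be spliced, which proves (1).

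The group $G$ is a quotient of the monoid of Boolean $n\times n$ transition matrices of the NFA for $L$. This proves (2).

Let $P$ be such a matrix. A walk of length $e\ge n$ on $n$ vertices contains a closed subwalk of length between $1$ and $n$. Repeating it shows that $P^e\le P^{e+n!}$ entrywise. The sequence $P^{n+j\cdot n!}$ is therefore increasing in $j$, and eventually constant. Cancelling in $G$ gives (3). ∎

### 2.3 Learning Model

A *membership query* asks whether a given input belongs to the target. An *equivalence query* presents a hypothesis and receives either a confirmation or an arbitrary counterexample.

A membership query is *compressed* if its string is given by a straight-line program. This is a list of definitions, each of which is the empty string, a symbol, or the concatenation of two earlier strings.

A *sequential circuit* has a vector of state bits, an initial value, a Boolean circuit that updates the state on each symbol, and a Boolean circuit that decides acceptance. It is a succinct description of a DFA. Sequential circuits form an effective Boolean algebra over $\Sigma^*$.

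An algorithm *learns in time $t$ with confidence $1-\delta$* if, with probability at least $1-\delta$, it stops within $t$ steps with a correct output. Our bounds are polynomial in $1/\delta$, so by Markov's inequality we may use subroutines that run in expected polynomial time.

## 3 The $GRP^*$ Algorithm

Throughout, $L$ is a group language of two-sided size at most $n$, and
$$T=n^2+1.$$
After reading $x$, our hypothesis holds an approximation of the matrix $\big(F(a\,h(x)\,b)\big)_{a,b}$, where $a$ and $b$ range over lists of random group elements. We first describe how to read the answer from such data, how to update the data, and how to obtain random elements. Section 3.4 puts the pieces together.

### 3.1 The Graph Test

We use one external result. The Lovász number $\vartheta(\Gamma)$ of a graph $\Gamma$ is at least its independence number and at most the number of cliques needed to cover its vertices [22]. It can be approximated within $1/4$ in deterministic polynomial time [18].

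For a graph $\Gamma$ on $\{1,\dots,T\}$, let $\mathtt{test}(\Gamma)$ be $1$ if this approximation is below $n+1/2$, and $0$ otherwise.

**Lemma 2.** *If the vertices of $\Gamma$ can be partitioned into at most $n$ cliques, then $\mathtt{test}(\Gamma)=1$. If they can be partitioned into at most $n$ independent sets, then $\mathtt{test}(\Gamma)=0$.*

*Proof.* In the first case $\vartheta(\Gamma)\le n$. In the second case some independent set has at least $n+1$ vertices, so $\vartheta(\Gamma)\ge n+1$. ∎

A *frame* is a family $(y_{ij})_{1\le i<j\le T}$ of the form
$$y_{ij}=z_iz_{i+1}\cdots z_{j-1},\qquad z_1,\dots,z_{T-1}\in G.$$
It is *uniform* if the $z_i$ are independent and uniform. In that case each $y_{ij}$ is uniform.

**Lemma 3.** *Fix a frame and $g\in G$. Let $\Gamma$ have the edge $\{i,j\}$, for $i<j$, iff $F(y_{ij}g)=1$. Then $\mathtt{test}(\Gamma)=F(g)$.*

*Proof.* Put $p_i=z_1\cdots z_{i-1}$. Every entry $(p_i^{-1},p_ig)$ of $H$ has value $F(g)$. Give vertex $i$ the color of this entry. If $i<j$ have the same color, then
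$$F(y_{ij}g)=H(p_i^{-1},p_jg)=F(g).$$
So the color classes are cliques if $F(g)=1$, and independent sets if $F(g)=0$. Apply Lemma 2. ∎

Thus the value of $F$ at an arbitrary element can be computed from its values at elements that are individually uniform.

### 3.2 Eliminating a Column

For a matrix of small rank, any sufficiently long list of columns contains one that is a linear combination of the others. The next lemma is our substitute for this fact.

**Lemma 4.** *There is a randomized procedure $\mathtt{eliminate}$ with the following behavior. Let $H$ be $n$-covered, let $v_1,\dots,v_T$ be columns, let $\nu$ be a distribution on rows, and let $\eta,\delta\in(0,1)$. The procedure draws $M=\mathrm{poly}(n,1/\eta,\log(1/\delta))$ independent rows from $\nu$ and looks only at the resulting $M\times T$ table. In expected polynomial time it returns an index $t$ and a polynomial-size circuit $C$. With probability at least $1-\delta$,*
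$$\Pr_{u\sim\nu}\Big[C\big((H(u,v_j))_{j\ne t}\big)\ne H(u,v_t)\Big]\le\eta .$$

*Proof.* Let $U_t^b$ be the list of sampled rows $u$ with $H(u,v_t)=b$. If some $U_t^b$ is empty, return $t$ and the corresponding constant circuit. Assume from now on that none is empty.

For rows $u_1,\dots,u_T$, let $\Gamma(u_1,\dots,u_T)$ have the edge $\{j,t\}$, for $j<t$, iff $H(u_t,v_j)=1$. Suppose that $u_t\in U_t^b$ for all $t$. Color vertex $t$ by the color of the entry $(u_t,v_t)$. As in Lemma 3, we get
$$\mathtt{test}(\Gamma(u_1,\dots,u_T))=b. \tag{1}$$

*Finding a weak rule.* Let $\mu_t^b$ be arbitrary distributions on the lists $U_t^b$. Choose $t$ uniformly. Independently choose $u_j\sim\mu_j^1$ for $j<t$ and $u_j\sim\mu_j^0$ for $j>t$. Define
$$\phi(u)=\mathtt{test}\big(\Gamma(u_1,\dots,u_{t-1},u,u_{t+1},\dots,u_T)\big).$$
This function depends on $u$ only through the bits $H(u,v_j)$ with $j<t$.

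Put $p_b=\mathbb E_{u\sim\mu_t^b}\,\phi(u)$. The expectations of $p_1-p_0$ for the $T$ possible values of $t$ telescope, and by (1) their sum is $1$. Hence $\mathbb E[p_1-p_0]=1/T$. Let $\gamma=1/(2T)$. Since $p_1-p_0\le1$, we have $p_1-p_0\ge\gamma$ with probability at least $\gamma$. We compute $p_0$ and $p_1$ from the table and repeat until this inequality holds.

*Combining weak rules.* Keep a score $S_t(u)$ for each index $t$, initially zero, and let $\beta=1+\gamma/2$. In each round take
$$\mu_t^1(u)\propto\beta^{-S_t(u)},\qquad \mu_t^0(u)\propto\beta^{S_t(u)}.$$
Find $t$ and $\phi$ as above, and add $\phi$ to $S_t$. Consider the potential
$$\Phi_t=\sum_{u\in U_t^1}\ \sum_{u'\in U_t^0}\beta^{S_t(u')-S_t(u)},$$
which is initially at most $M^2/4$. An update of $S_t$ multiplies it by
$$\Big(1-\tfrac{\beta-1}{\beta}p_1\Big)\big(1+(\beta-1)p_0\big)\le\exp\big((\beta-1)(p_0-p_1/\beta)\big)\le e^{-\gamma^2/4}.$$
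The last step uses $p_1/\beta\ge p_1-(\beta-1)$.

Let $R=\lceil 8\gamma^{-2}\ln M\rceil$. Within $TR$ rounds some index $t$ has been updated $R$ times, and then $\Phi_t<1$. Every row of $U_t^1$ now has a larger score than every row of $U_t^0$. Return $t$ and the rule "$S_t(u)\ge\theta$" for an integer $\theta$ that separates the two lists.

*Generalization.* The output is correct on the sample. It is described by $t$, by $R$ graphs on $T$ vertices, and by a threshold in $\{0,\dots,R+1\}$. The extreme thresholds give the constant rules. So the output belongs to a family of at most $T(R+2)2^{RT^2}$ rules, and this family does not depend on the sample.

A rule with error above $\eta$ survives the sample with probability at most $e^{-\eta M}$. Since $R=O(T^2\log M)$, a polynomial $M$ makes the union bound at most $\delta$. ∎

The procedure chooses which column to eliminate. In a group, symmetry lets us aim at a column of our own choice. A *block* is a list of $T-1$ independent uniform elements of $G$.

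**Lemma 5.** *Fix $v\in G$ and insert it at a uniformly random position of a random block. Run $\mathtt{eliminate}$ on these $T$ columns of $H(u,v)=F(uv)$, with uniform rows. The returned index is the position of $v$ with probability exactly $1/T$. The same holds for the transposed matrix.*

*Proof.* Let $v_1,\dots,v_T$ be the columns, let $u_1,\dots,u_M$ be the sampled rows, and let $w$ be a further independent uniform element. Replacing each $u_i$ by $u_iw$ does not change the joint distribution of the table and the position of $v$.

The new table is $\big(F(u_i\cdot wv_j)\big)_{i,j}$. Whatever the position of $v$, the elements $wv_1,\dots,wv_T$ are independent and uniform. So the table, and hence the returned index, is independent of that position. For the transpose, multiply on the other side. ∎

### 3.3 Sampling the Group

Let $S$ be a list of $q$ elements of $G$. A *walk of $t$ steps* is a product of $t$ independent factors, each chosen uniformly among the $q$ members of $S$ and the identity. Let $\nu_t$ be its distribution. We write $\nu g$ for the right translate of a distribution $\nu$, and $\|\cdot\|$ for total variation distance.

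**Lemma 6.** *If $g$ is a product of at most $r$ members of $S$, then*
$$\|\nu_tg-\nu_t\|\le r\sqrt{2(q+1)n^2/t}.$$
*If every element of $G$ is such a product, the same bound holds for the distance from $\nu_t$ to the uniform distribution.*

*Proof.* Every distribution on $G$ has entropy at most $\ln|G|\le n^2$. So for some $i<t$, the entropy of $\nu_{i+1}$ exceeds that of $\nu_i$ by at most $n^2/t$.

The distribution $\nu_{i+1}$ is the average of the $q+1$ translates $\nu_is$, all of which have the entropy of $\nu_i$. The entropy increase therefore equals the average of the divergences $\mathrm{KL}(\nu_is\,\|\,\nu_{i+1})$. Each divergence is at most $(q+1)n^2/t$. Applying Pinsker's inequality to $s\in S$ and to the identity gives
$$\|\nu_is-\nu_i\|\le\sqrt{2(q+1)n^2/t}.$$
Convolving on the left with $\nu_{t-i}$ cannot increase this distance, so the bound also holds for $\nu_t$.

Right translation preserves distances, and the first claim follows from the triangle inequality. The second follows because the uniform distribution is the average of $\nu_tg$ over all $g$. ∎

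The diameter of $G$ with respect to $h(\Sigma)$ need not be polynomial. With straight-line programs we can reduce it by Babai's method [5], which we include for completeness.

**Lemma 7.** *After a randomized preprocessing step that succeeds with probability at least $1-\delta$, one can generate independent straight-line programs whose values in $G$ are within distance $\varepsilon$ of uniform. Both steps take time $\mathrm{poly}(n,|\Sigma|,1/\varepsilon,1/\delta)$ and use no queries.*

*Proof.* By Lemma 1, $g^{-1}=g^{n!-1}$, which takes $O(n\log n)$ further lines by repeated squaring. Let $K=\lceil 8n^2+32\ln(1/\delta)\rceil$ and $r=2K$.

Start with $S$ consisting of $h(\Sigma)$ and the inverses of these elements. In round $i=1,\dots,K$, draw $g_i$ by a walk on the current $S$, and add $g_i$ and $g_i^{-1}$ to $S$. Make the walk long enough that its distribution $\nu$ satisfies $\|\nu g-\nu\|\le1/2$ for all products $g$ of at most $2r+1$ members of $S$.

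Let $W_j$ be the set of products of at most $j$ members of the current $S$. Suppose that $W_{2r}\ne G$, and pick $g\in W_{2r+1}\setminus W_{2r}$. Then $W_r$ and $W_rg$ are disjoint. Hence $2\nu(W_r)-1\le\|\nu g-\nu\|\le1/2$, so $g_i\notin W_r$ with probability at least $1/4$.

Put $C_0=\{1\}$ and $C_i=C_{i-1}\cup C_{i-1}g_i$. We have $C_{i-1}^{-1}C_{i-1}\subseteq W_r$, so $g_i\notin W_r$ implies $|C_i|=2|C_{i-1}|$. There can be at most $n^2\le K/8$ such doublings. By the Chernoff bound, the probability that $W_{2r}\ne G$ in all $K$ rounds is at most $e^{-K/32}\le\delta$.

Once $W_{2r}=G$, the second part of Lemma 6 gives the sampler. ∎

### 3.4 Building a Model

We describe the algorithm with exactly uniform elements. Section 4 accounts for the sampling error. Let $k$ be an integer, to be fixed there, and put
$$m=16kT+1,\qquad N=m(T-1),\qquad p=\frac1{8N}.$$

**Random lists.** Draw the following independently:

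- a list $A$ consisting of $m$ blocks;
- a list $B$ consisting of $m$ blocks;
- a list $Y$ consisting of $2k-1$ uniform frames.

Thus $|A|=|B|=N$. The *right targets* are $1$ and the elements $h(\sigma)b$, for $\sigma\in\Sigma$ and $b\in B$. The *left targets* are the members of $A$ and $Y$. Equal group elements at different list positions are treated separately.

**Rule inference.** For a right target $v$, take $m-1$ blocks of $B$, omitting the block of $b$ if $v=h(\sigma)b$. With each of them, run the experiment of Lemma 5 on fresh rows.

If $v$ is eliminated with block $D$, we obtain a *right rule* for $v$. This is a circuit meant to compute $F(gv)$ from $(F(gd))_{d\in D}$. We say that it *errs at $g$* if it does not. Keep $2k-1$ right rules for $v$, and abort if there are fewer.

In the same way, use the transposed matrix and the blocks of $A$ to obtain $2k-1$ *left rules* for each left target $v$. If $v\in A$, its own block is omitted. A left rule is meant to compute $F(vg)$ from $(F(dg))_{d\in D}$.

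If $J$ is the total number of calls to $\mathtt{eliminate}$, each call uses accuracy $\eta=p/J$ and failure probability $\delta/(8J)$.

To *vote* for a target means to take the majority of its $2k-1$ rules. These rules read different blocks, so fewer than $k$ wrong input bits can affect at most $k-1$ of them.

---

**Algorithm 1.** The sequential circuit output by $GRP^*$.

*State.* A bit matrix $X$ with rows indexed by $A$ and $Y$, and columns indexed by $B$. Initially $X(a,b)=F(ab)$, as obtained by membership queries.

*On symbol $\sigma$:*

1. **Row pass.** For each $a\in A$ and $b\in B$, let $X'(a,b)$ be the vote for the right target $h(\sigma)b$ on row $a$ of $X$.
2. **Column pass.** For each $a$ in $A$ or $Y$ and each $b\in B$, let the new $X(a,b)$ be the vote for the left target $a$ on column $b$ of $X'$.

*Acceptance.* For each $y\in Y$, compute the vote for the right target $1$ on row $y$ of $X$. For each frame, use these bits as the edges of a graph and apply $\mathtt{test}$. Output the majority over the frames.

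---

## 4 Correctness and Complexity of $GRP^*$

**Theorem 1.** *Let $L\subseteq\Sigma^*$ be a group language of two-sided size at most $n$. Given $\Sigma$, $n$ and $\delta$, the algorithm $GRP^*$ learns a sequential circuit that accepts exactly $L$, with confidence $1-\delta$, in time $\mathrm{poly}(n,|\Sigma|,1/\delta)$. It uses only compressed membership queries.*

*Suppose it is also given a number $\Delta$ such that every element of the syntactic group is represented by a string of length at most $\Delta$. Then ordinary membership queries suffice, and the time is $\mathrm{poly}(n,|\Sigma|,\Delta,1/\delta)$.*

*Proof.* Assume first that all sampled elements are exactly uniform.

*There are enough rules.* Condition on the value of a target. The $m-1$ blocks used for it are still independent and uniform. By Lemma 5, the number of rules obtained is binomial with mean $(m-1)/T=16k$. It is below $2k-1$ with probability at most $e^{-2k}$. There are $O(|\Sigma|kT^2)$ targets, so the algorithm aborts with probability $O(|\Sigma|kT^2e^{-2k})$.

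*Errors are rare at every group element.* Let $E_R\subseteq G$ be the set of elements at which some retained right rule errs. Define $E_L$ likewise for left rules. By Lemma 4, with probability at least $1-\delta/8$ both sets have density at most $p$. We claim that, with high probability, the following hold for **every** $g\in G$:

- (i) fewer than $k$ members $a$ of $A$ have $ag\in E_R$;
- (ii) fewer than $k$ members $b$ of $B$ have $gb\in E_L$;
- (iii) fewer than $k$ frames contain an element $y$ with $yg\in E_R$.

The right rules are constructed without reference to $A$ or $Y$. Condition on a set $E_R$ of density at most $p$, and fix $g$. The elements $ag$ are independent and uniform, so (i) fails with probability at most $\binom Nk p^k\le8^{-k}$.

Each frame independently contains an element $y$ with $yg\in E_R$ with probability at most $T^2p\le1/8$. So (iii) fails with probability at most $2^{2k}8^{-k}=2^{-k}$.

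The left rules are constructed without reference to $B$, so (ii) is bounded in the same way as (i). Summing over $G$, the total failure probability is at most $3\cdot2^{n^2-k}$. A choice of $k=O(n^2+\log(|\Sigma|/\delta))$ makes this probability and the probability of aborting each at most $\delta/8$.

*The invariant.* Assume that the algorithm does not abort and that (i)–(iii) hold. We show that after any string $x$, with $g=h(x)$, there are fewer than $k$ columns of $X$ outside of which
$$X(a,b)=F(agb)\quad\text{for all rows }a.$$
Initially there are no errors. Suppose the invariant holds and $\sigma$ is read.

Each row of $X$ has fewer than $k$ wrong bits. If $ag\notin E_R$, then in each vote on row $a$ at least $k$ of the $2k-1$ rules receive correct inputs and return the correct value. Hence $X'(a,b)=F(ag\,h(\sigma)\,b)$ for every $b$. By (i), the errors of $X'$ lie in fewer than $k$ rows.

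Each column of $X'$ therefore has fewer than $k$ wrong bits. If $g\,h(\sigma)\,b\notin E_L$, the same argument shows that all of column $b$ of the new $X$ is correct. By (ii), applied to $g\,h(\sigma)$, fewer than $k$ columns are left out. The invariant is restored.

*Acceptance.* By the invariant, the vote for the target $1$ on row $y$ equals $F(yg)$ whenever $y g\notin E_R$. By (iii), at least $k$ of the $2k-1$ frames produce exactly the graph of Lemma 3. Their tests return $F(g)$, and so does the majority. The circuit is thus correct on strings of every length.

*Sampling and time.* The algorithm draws a polynomial number $P$ of independent group elements, and $P$ is known in advance. Use Lemma 7 with failure probability $\delta/8$ and $\varepsilon=\delta/(8P)$. The actual run can then be coupled with the ideal one except with probability $\delta/4$. Each query is a product of polynomially many sampled elements and symbols, so it has a polynomial-size straight-line program. The remaining failure probability is enough for Markov's inequality on the running time.

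If $\Delta$ is given, sample instead by Lemma 6 with $S=h(\Sigma)$ and $r=\Delta$. All queried strings then have polynomial length. ∎

Without compression and without a bound on the diameter, we do not have uniform elements. Short walks are still almost invariant under short strings, and this is enough for inputs of bounded length.

**Theorem 2.** *Let $L\subseteq\Sigma^*$ be a group language of two-sided size at most $n$. Given $\Sigma$, $n$, $\ell\ge1$ and $\delta$, one can learn a circuit that agrees with $L$ on every string of length at most $\ell$, with confidence $1-\delta$, in time $\mathrm{poly}(n,|\Sigma|,\ell,1/\delta)$. Only ordinary membership queries are used.*

*Proof.* Put $\rho=1/(8\ell T^2)$. Draw frames by taking the $z_i$ to be independent walks of $t$ steps on $h(\Sigma)$. Each $y_{ij}$ is then a walk of at least $t$ steps. By Lemma 6, a polynomial $t$ ensures that right translation by a string of length at most $\ell$ moves the distribution of each $y_{ij}$ by at most $\rho$. Let $\nu$ be the distribution of $y_{ij}$ for a uniformly chosen pair $i<j$.

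We construct lists $B_0,\dots,B_\ell$, each with at most $n^2$ elements, starting from $B_0=(1)$. To construct $B_r$, begin with all elements $h(\sigma)v$, where $\sigma\in\Sigma$ and $v\in B_{r-1}$. While at least $T$ elements remain, apply Lemma 4 with row distribution $\nu$ to $T$ of them. Delete the eliminated element and store its rule. The elements that remain form $B_r$.

There are at most $\ell|\Sigma|n^2$ calls in total. Choose their parameters so that, with probability at least $1-\delta/3$, the set $E\subseteq G$ on which some stored rule errs has $\nu(E)\le\rho$. Condition on this event.

For $u\notin E$, applying the rules of level $r$ in reverse order of deletion recovers all deleted entries from $(F(ub))_{b\in B_r}$. In particular, for each $\sigma$ we obtain $(F(u\,h(\sigma)\,v))_{v\in B_{r-1}}$.

Now draw a fresh frame, and query $F(y_{ij}b)$ for all $i<j$ and all $b$ in the lists. On a string $x$ of length $r\le\ell$, start from the values on $B_r$ and apply the preceding step once for each symbol. This computes $F(y_{ij}h(x))$, unless $y_{ij}h(x')\in E$ for a proper prefix $x'$ of $x$. For fixed $x$, the probability that this happens for some pair and some prefix is at most
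$$\ell\binom T2\big(\nu(E)+\rho\big)\le\frac14 .$$
If it does not happen, Lemma 3 yields $F(h(x))$.

Take the majority over $O(\ell\log(|\Sigma|+1)+\log(1/\delta))$ independent frames. By Hoeffding's inequality and a union bound, the result is correct on all strings of length at most $\ell$, except with probability $\delta/3$. The remaining $\delta/3$ covers the running time. ∎

## 5 Learnable Boolean Algebras

We apply Theorem 1 to two kinds of alphabets.

**String alphabets.** Characters are strings over $\Sigma$, and each guard is an NFA that accepts a group language. The *weight* of a guard is its number of states. A membership query may write a character as a straight-line program.

**Finite group alphabets.** Characters are elements of a finite group $K$ with a given generating set $\Sigma$. We assume algorithms that multiply elements and that write a given element as a string over $\Sigma$, both in time polynomial in the encoding length of elements. Each guard is a union of right cosets of one subgroup, and its *weight* is the index of that subgroup. Different guards may use different subgroups, and none of these is known to the learner. Membership queries are ordinary ones.

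**Theorem 3.** *Let $\mathcal M$ be an s-FA with state set $Q$ over either kind of alphabet. Suppose the guards leaving each state have total weight at most a given number $n$. With confidence $1-\delta$, one can learn an equivalent s-FA with the minimum number of states, using at most $|Q|$ equivalence queries. The time is polynomial in $|Q|$, $n$, $|\Sigma|$, $1/\delta$, the size of the largest counterexample and, for finite groups, the encoding length of elements. All hypotheses are deterministic and complete s-FAs whose guards are given by sequential circuits.*

*Proof.* Write $\mathcal O(w)$ for the membership value of a word $w$. For words $u$ and $z$, consider the predicate
$$\psi_{u,z}=\{\alpha\in\mathfrak D:\mathcal O(u\alpha z)=1\}.$$
Among the guards leaving the state reached by $u$, it is the union of those whose targets accept $z$. By determinism and completeness, its complement is the union of the others.

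Group languages are closed under union. So over a string alphabet, $\psi_{u,z}$ is a group language of two-sided size at most $n$, and Theorem 1 learns it from membership queries.

Over a finite group, the strings that evaluate into a guard are accepted by the permutation automaton of right cosets. Theorem 1 therefore applies to the set of strings that evaluate into $\psi_{u,z}$. We answer a compressed query by evaluating its program in $K$ and asking one ordinary query. To apply the learned circuit to a character, we first write the character as a string.

It remains to find the states. Maintain a classification tree [20] whose internal nodes carry suffixes $z$ and whose leaves carry access words. A word $w$ is sifted through the tree by following the branch $\mathcal O(wz)$ at each node. Initially the tree is a single leaf carrying the empty word.

The hypothesis has one state for each leaf $u$. That state is final iff $\mathcal O(u)=1$, and the initial state is the empty word. Learn $\psi_{u,z}$ for each leaf $u$ and each internal node $z$. The guard from $u$ to $u'$ is the conjunction of these predicates, or their negations, along the path to $u'$. These guards partition $\mathfrak D$. When all the predicates are correct, $\alpha$ leads from $u$ to the leaf to which $u\alpha$ sifts.

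Let $\alpha_1\cdots\alpha_r$ be a counterexample, and let $u_i$ be the hypothesis state after $i$ characters. The values $\mathcal O(u_i\alpha_{i+1}\cdots\alpha_r)$ differ for $i=0$ and $i=r$. So we can find $i$ such that
$$\mathcal O(u_i\alpha_{i+1}z)\ne\mathcal O(u_{i+1}z),\qquad z=\alpha_{i+2}\cdots\alpha_r .$$
Replace the leaf $u_{i+1}$ by a node carrying $z$, with leaves $u_{i+1}$ and $u_i\alpha_{i+1}$.

Every access word still sifts to its own leaf, so the access words are pairwise inequivalent. There are therefore at most $|Q|-1$ counterexamples, and the final hypothesis has the minimum number of states. At most $|Q|^2$ predicates are learned. Give the $j$-th call to Theorem 1 failure probability $\delta/(2j^2)$; these sum to less than $\delta$. ∎

Theorem 3 gives polynomial bounds, with ordinary queries, in each of the following cases.

**Parity guards.** Let $K=\mathbb Z_2^d$. A satisfiable conjunction of $r$ parity equations, of any lengths, has weight at most $2^r$. Logarithmically many equations per guard are therefore allowed.

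**Congruence guards.** Let the characters range over $\mathbb Z^d$, written in binary. A Boolean combination of linear congruences has weight at most the product of its moduli. A subgroup of index at most $n$ contains $n!\,\mathbb Z^d$. We may thus work in $K=(\mathbb Z/n!\,\mathbb Z)^d$ with generators $2^je_i$, without knowing the moduli.

**Permutation guards.** Let $K$ be the symmetric group on $d$ points. A guard that prescribes the sign of a permutation and the images of $r$ points has weight at most $2d^r$, which is polynomial for constant $r$.

Unions of guards can blow up in these settings even when the guards are disjoint. In $\mathbb Z_d\times\mathbb Z_2^d$, the $2d$ cosets $\{(i,z):z_i=b\}$, one for each $i$ and $b$, form a partition, and each has index $2d$. The union of those with $b=1$ needs a DFA with at least $2^d$ states. Indeed, if $z_i\ne z'_i$, then adding $(i,0)$ distinguishes $(0,z)$ from $(0,z')$. So when guards are represented by DFAs, the union size that governs $MAT^*$ is exponential.

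## 6 Separations

We first show that Theorem 1 does not follow from the known bounds in terms of rank.

**Proposition 1.** *For infinitely many $n$, there is a group language of two-sided size at most $n$, over $O(\log^2 n)$ symbols, whose Hankel matrix has rank $n^{\Omega(\log n/(\log\log n)^2)}$ over every field.*

*Proof.* Let $\Sigma=\{\sigma_{ij}:1\le i,j\le d\}$. Let $L$ contain the strings in which, for every $i$, some $\sigma_{ij}$ occurs an odd number of times.

Choosing $j$ for each $i$ writes $L$ as a union of $d^d$ permutation automata with $2^d$ states each. Choosing a violated $i$ writes the complement as a union of $d$ such automata. So we may take $n=(2d)^d$.

Index the rows and columns of the Hankel matrix by parity vectors. We obtain the $d$-th tensor power of the $2^d\times2^d$ matrix with zeros on the diagonal and ones elsewhere. That matrix has rank at least $2^d-1$ over every field. The Hankel rank is therefore at least $(2^d-1)^d\ge2^{d(d-1)}$, and $d=\Theta(\log n/\log\log n)$. ∎

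The rank is a lower bound on the size of DFAs, reversed DFAs, unambiguous automata and multiplicity automata. Residual NFAs are no smaller than DFAs for nonempty group languages. The residuals correspond to translates of one subset of $G$, so none is properly contained in another and all are prime.

Next, both assumptions are needed if the learner is to do without equivalence queries.

**Proposition 2.** *Each of the following classes requires $\Omega(2^d)$ membership queries, compressed or not, to be learned with confidence $2/3$ from membership queries alone:*

1. *group languages over $d$ symbols that have an NFA with $2d$ states;*
2. *binary languages of two-sided size at most $d+2$.*

*Proof.* For (1), use the languages of strings whose parity vector differs from $c$, for $c\in\mathbb Z_2^d$. Each is a union of $d$ two-state permutation automata. For (2), use the singletons $\{c\}$ with $c\in\{0,1\}^d$.

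In both families, each query has a default answer that is correct for all targets but at most one. For uniform $c$, a learner making $q$ queries succeeds with probability at most $(q+1)/2^d$. ∎

## 7 Related Work

**Learning finite automata.** The closest result we know is that of Rivest and Schapire, who learn permutation automata without counterexamples. Their algorithms are polynomial in the number of states [23] or in the diversity [24]. Both parameters are at least the Hankel rank, which is the parameter in [7]. Learning residual NFAs [9] is analyzed in terms of the minimal DFA. Two-sided size is, up to a constant factor, the size of a self-verifying automaton [13]. Göös, Kiefer and Yuan [17] proved that it can be superpolynomially smaller than the size of an unambiguous automaton.

**Learning symbolic automata.** Drews and D'Antoni [12] and Argyros and D'Antoni [4] reduce s-FA learning to learning in the alphabet theory. The automaton-level part of Theorem 3 follows [4] and uses the counterexample analysis of [23]. Later work treats residual s-FAs [11], necessary conditions for learnability [14], and guards on one rational variable [19].

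**Learning other models.** Bshouty [10] learns Boolean functions in time polynomial in their DNF and CNF sizes, which is the propositional analogue of two-sided size. Kushilevitz and Mansour [21] learn parity decision trees of logarithmic depth exactly from membership queries. That is a case of disjoint cosets in a known abelian group. In Theorem 1 the group is unknown and may be nonabelian, and the automata may be ambiguous.

**Sources of the techniques.** Lemma 2 is the standard separation of cliques from colorings by the theta function [18, 22]. Lemma 3 is a self-corrector in the sense of Blum, Luby and Rubinfeld [8]. Lemma 4 combines the hybrid argument [26], the potential of RankBoost [15], and the usual Occam bound. Turning an excluded joint outcome into a predictor for one bit is an idea from the study of bounded queries [1]. The entropy increment in Lemma 6 is classical for random walks on groups [16]. Lemma 7 is Babai's construction [5], with the doubling argument of Babai and Szemerédi [6]. Alternating row and column correction appears in Spielman's work on fault-tolerant computation [25].

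## References

1. A. Amir, R. Beigel, and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 186(1), 2003.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.
3. D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.
4. G. Argyros and L. D'Antoni. The learnability of symbolic automata. In *CAV*, 2018.
5. L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. In *STOC*, 1991.
6. L. Babai and E. Szemerédi. On the complexity of matrix group problems I. In *FOCS*, 1984.
7. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.
8. M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3), 1993.
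9. B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, 2009.
10. N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123(1), 1995.
11. K. Chubachi, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for residual symbolic finite automata. arXiv:1902.07417, 2019.
12. S. Drews and L. D'Antoni. Learning symbolic automata. In *TACAS*, 2017.
13. P. Ďuriš, J. Hromkovič, J. Rolim, and G. Schnitger. Las Vegas versus determinism for one-way communication complexity, finite automata, and polynomial-time computations. In *STACS*, 1997.
14. D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. *Logical Methods in Computer Science*, 2023.
15. Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4, 2003.
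16. V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11(3), 1983.
17. M. Göös, S. Kiefer, and W. Yuan. Lower bounds for unambiguous automata via communication complexity. In *ICALP*, 2022.
18. M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2), 1981.
19. S. Hagedorn, M. Muñoz, C. Riveros, and R. Toro Icarte. Active learning of symbolic automata over rational numbers. arXiv:2511.12315, 2025.
20. M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.
21. E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.
22. L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1), 1979.
23. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.
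24. R. L. Rivest and R. E. Schapire. Diversity-based inference of finite automata. *Journal of the ACM*, 41(3), 1994.
25. D. A. Spielman. Highly fault-tolerant parallel computation. In *FOCS*, 1996.
26. A. C. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.
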